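# TIGHT LOWER BOUNDS FOR WEIGHTED PATH-FOLLOWING ON SUFFICIENT COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path-following method for a sufficient linear complementarity problem, weighted or not, steers the complementarity products along a curve of weight vectors. This paper determines how many line segments such a method needs if its whole trajectory is feasible and stays within a constant factor of a curve that may depend on the matrix but not on the right-hand side. We construct a $P$-matrix of order $n$ and handicap at most $\kappa$, together with fewer than $n$ right-hand sides. On average over these, every affine or componentwise decreasing curve of weights requires $\Omega(\sqrt{n(1+\kappa)}\log(1/\varepsilon))$ segments to reduce the total weight by a small factor $\varepsilon$. This holds for large $n\equiv2 \pmod 4$, when $\log(1+\kappa)$ and $\log(1/\varepsilon)$ are at most a fixed fraction of $n$. The classical central path can always be followed with this many segments, so the bound is exact in all three parameters. Within this class of methods the recently obtained square-root dependence on the handicap is therefore optimal, and no curve of weights gives a polynomial algorithm. Independence from the right-hand side cannot be dropped: every $P$-matrix problem has a nonnegative weight vector whose path is a ray.

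**Key words.** weighted complementarity, sufficient matrix, handicap, path-following, lower bound

**AMS subject classifications.** 90C51, 90C33, 90C60

## 1. Introduction

In a weighted complementarity problem (wCP) the products $x_is_i$ of complementary variables must equal prescribed nonnegative weights. Zero weights give back the linear complementarity problem (LCP). Potra proposed wCP in [15] as a model for equilibrium problems, and in [16] he developed its theory for sufficient matrices. By a theorem of Väliaho [19], these are the matrices that have the $P_*(\kappa)$ property of Kojima et al. [10] for some $\kappa\ge0$. The least such $\kappa$ is the handicap. The algorithm of [16] moves the weights along a line segment and keeps its iterates close to the corresponding solutions. For an LCP with a well centered starting point it reduces the gap by a factor $\varepsilon$ in $O((1+\kappa)\sqrt n\log(1/\varepsilon))$ iterations, which is the bound of [10].

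The handicap can be exponential in $n$ [5], and two recent papers reduce its influence. Ma, Végh and Vladu [11] halve the gap in $O(n^{9/8}\sqrt{1+\kappa})$ iterations, and point to a logarithmic dependence on $\kappa$ as the next goal. E.-Nagy and Végh [7] give an algorithm that is polynomial in the input size and the least handicap obtainable by scaling the rows. Scaling the rows amounts to changing the weights of the path, and for a triangular $P$-matrix it removes the handicap altogether. This leaves two questions. Is the square root necessary? Can it be avoided by a better choice of weights, along a segment as in [16] or along a general curve of targets as in [8]?

Lower bounds for interior-point methods have been developed mostly for linear programming. Nesterov and Todd [14] treat short steps, and Todd and Ye [18] prove an $\Omega(n^{1/3})$ bound for a class of long-step methods. Redundant Klee–Minty cubes give $\sqrt n$ up to logarithmic factors [6], and $\Omega(n^{1/2-\delta}\log(1/\varepsilon))$ for a predictor-corrector method [13]. Allamigeon et al. [1] obtain an exponential bound, with coefficients of exponential bit length. As in [1, 2], we count the pieces of any curve that stays near the path, so the choice of search direction and step length plays no role. We know of no earlier bound of this kind in terms of the handicap.

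We answer both questions for feasible methods whose weights do not depend on the right-hand side. In the range of parameters stated in Corollary 3.5, the worst-case number of segments for the best affine or decreasing curve of weights is
$$\Theta\big(\sqrt{n(1+\kappa)}\,\log(1/\varepsilon)\big).$$
This includes the monotone case $\kappa=0$, and no logarithmic factor is lost. The lower bound, Theorem 3.2, also covers wide neighborhoods, higher-order steps and arbitrary curves of weights, with explicit losses. It yields instances with $O(n)$-bit entries on which every such method needs $2^{\Omega(n)}$ steps. Theorem 3.1 gives a bound for a constant reduction of the gap from a prescribed starting point. It allows fully adaptive weights, provided that the products stay below prescribed bounds.

The construction uses repeated folding of an interval, a device that goes back to Klee and Minty [9] and Murty [12], and that also appears in [3, 17]. Counting its oscillations is the argument of Telgarsky [17]. A single folding chain is triangular, so suitable weights defeat it. Our new ingredient is a pair of chains, each of which drives the other through an amplifier, with signs chosen so that the result is a $P$-matrix. Whichever chain carries more weight forces the other one to oscillate.

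**Conventions.** The vector of all ones is $e$. Products, inequalities and maxima of vectors are taken componentwise. We write $z=[x;s]$ for a pair of vectors, and call $x^Ts$ its gap. For $u,v\in\mathbb R^n$ we put
$$\Pi(u,v)=\sum_i\max\{u_iv_i,0\}.$$
Logarithms are natural.

## 2. Weighted paths and a family of sufficient problems

Given $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $w\in\mathbb R^n_+$, the wCP asks for $x,s$ with
$$xs=w,\qquad s=Mx+q,\qquad x,s\ge0.\tag{2.1}$$
A point that satisfies the last two conditions is feasible. The matrix $M$ has the $P_*(\kappa)$ property if
$$u^Tv+4\kappa\,\Pi(u,v)\ge0\qquad\text{whenever }v=Mu.\tag{2.2}$$
It is a $P$-matrix if and only if $u(Mu)\le0$ implies $u=0$. In that case every $q$ admits a positive feasible point and a unique solution with $w=0$ [4, Section 3.3]. If $M$ is sufficient and a positive feasible point exists, then (2.1) is solvable for every $w\geq0$ [16, Theorem 2.4].

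### 2.1. Trajectories

A continuous curve $z(\lambda)$ on a compact interval has *$N$ steps of degree $D$* if the interval can be cut into $N$ subintervals on each of which $z$ is a polynomial of degree at most $D$. Polygonal curves have $D=1$.

A *target curve* is a continuous map $\omega:[0,1]\to\mathbb R^n_+$, traversed from $t=1$ to $t=0$. A curve $z(\lambda)$ of feasible points *follows $\omega$ with tolerance $K\ge1$* if there is a continuous function $t(\lambda)\in[0,1]$, starting at $1$ and ending at $0$, such that
$$\omega(t(\lambda))\le x(\lambda)s(\lambda)\le K\,\omega(t(\lambda))\qquad\text{for all }\lambda.\tag{2.3}$$

After the target is multiplied by a constant, (2.3) contains the usual neighborhoods. The neighborhood of [16] has $K=5$. The wide neighborhood $xs\ge\gamma(x^Ts/n)e$ has $K=n/\gamma$. Weights that depend on the iterate or on $q$, but remain within a bounded factor of a fixed target curve, are covered by enlarging $K$.

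We say that $\omega$ has *spread at most $\nu$* if
$$e^T\max_{t'\le t}\omega(t')\le\nu\max_{t'\le t}e^T\omega(t')\qquad\text{for all }t.\tag{2.4}$$
One can take $\nu=1$ if every weight is nonincreasing as the curve is traversed. One can take $\nu=2$ if $\omega$ is affine, as are the central paths of [16]. For an arbitrary target curve one can take $\nu=n$.

### 2.2. The matrices

Fix positive integers $g$ and $m$, and let
$$p=2m+1,\qquad n=2p.$$
The variables form two blocks. They are indexed by $(\sigma,k)$, with $\sigma=\pm1$ and $1\le k\le p$. For $1\le k\le p$ we write
$$a_{\sigma,k}=x_{\sigma,k}+s_{\sigma,k},\qquad y_{\sigma,k}=x_{\sigma,k}-s_{\sigma,k},\qquad \pi_{\sigma,k}=x_{\sigma,k}s_{\sigma,k},$$
so that
$$a_{\sigma,k}^2=y_{\sigma,k}^2+4\pi_{\sigma,k}.\tag{2.5}$$
The *input* of block $\sigma$ comes from the other block:
$$a_{\sigma,0}=2g\,x_{-\sigma,p}.$$
For a right-hand side $d\in\mathbb R^n$ we consider the equations
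$$
\begin{aligned}
y_{\sigma,k}&=a_{\sigma,k-1}+d_{\sigma,k}\qquad(1\le k<p),\\
2x_{\sigma,p}-s_{\sigma,p}&=a_{\sigma,p-1}+2\sigma a_{\sigma,0}+d_{\sigma,p}.
\end{aligned}\tag{2.6}
$$
Solving them successively for the components of $s$ gives $s=Mx+q$. Here $q$ is a linear function of $d$, and $M=M(g,m)$ has integer entries of absolute value at most $6g$. Up to signs, the first $p-1$ rows and columns of each block form Murty's matrix [12]. We denote by $\mathcal F_d$ the set of nonnegative solutions of (2.6).

**Theorem 2.1.** *The matrix $M(g,m)$ is a $P$-matrix with handicap at most $\frac34(g^2-1)$. Moreover, if $v=Mu$, then*
$$u_{1,p}^2+u_{-1,p}^2\le3\,\Pi(u,v).\tag{2.7}$$

*Proof.* The pair $[u;v]$ satisfies (2.6) with $d=0$. Put
$$U_\sigma=u_{\sigma,p},\qquad V_\sigma=v_{\sigma,p},\qquad A_\sigma=u_{\sigma,p-1}+v_{\sigma,p-1}.$$
Summing (2.5) along a block, and using the last equation of the block, we get
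$$A_\sigma^2=4g^2U_{-\sigma}^2+4\sum_{k<p}u_{\sigma,k}v_{\sigma,k},\qquad V_\sigma=2U_\sigma-A_\sigma-4\sigma gU_{-\sigma}.\tag{2.8}$$
Let $\Pi_\sigma$ be the contribution of block $\sigma$ to $\Pi=\Pi(u,v)$, and let $\Pi'_\sigma$ be the part of it with $k<p$. By (2.8), $|A_\sigma|\le2g|U_{-\sigma}|+2\sqrt{\Pi'_\sigma}$. Hence we can write
$$A_\sigma+4\sigma gU_{-\sigma}=2\sigma g\theta_\sigma U_{-\sigma}+\eta_\sigma,\qquad 1\le\theta_\sigma\le3,\quad \eta_\sigma^2\le4\Pi'_\sigma.$$
Since $\eta_\sigma U_\sigma\le U_\sigma^2+\Pi'_\sigma$, it follows that
$$U_\sigma V_\sigma\ge U_\sigma^2-\Pi'_\sigma-2\sigma g\theta_\sigma U_1U_{-1}.$$
Therefore $U_\sigma^2\le\Pi_\sigma+2\sigma g\theta_\sigma U_1U_{-1}$. We divide by $\theta_\sigma$ and add over $\sigma$. The mixed terms cancel, and (2.7) follows.

The mixed terms also cancel when we compute $u^Tv$ from (2.8):
$$u^Tv=\sum_\sigma\Big(U_\sigma-\frac{A_\sigma}2\Big)^2-(g^2-1)(U_1^2+U_{-1}^2)\ge-3(g^2-1)\Pi.$$
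This is (2.2) with $\kappa=\frac34(g^2-1)$.

Finally, let $uv\le0$. Then $U_1=U_{-1}=0$ by (2.7), so both inputs vanish. Induction along each block, using (2.5), gives $u_{\sigma,k}=v_{\sigma,k}=0$ for $k<p$. Hence $u=0$. ∎

In particular, $M(1,m)$ is monotone. For any $\kappa\ge0$, the choice $g=\lfloor\sqrt{1+\kappa}\rfloor$ gives handicap at most $\kappa$, with $g\ge\frac12\sqrt{1+\kappa}$.

### 2.3. The right-hand sides

Let
$$\Lambda=3g^3m,\qquad r_j=g2^{-j}\quad(j\ge1).$$
For $\sigma=\pm1$ and an offset $l\in\{1,\dots,m\}$ we define $d=d(\sigma,l)$ by
$$d_{\sigma,1}=\Lambda,\qquad d_{\sigma,l+1}=-\Lambda-r_1,\qquad d_{\sigma,l+j}=-r_j\ \ (2\le j\le m),\qquad d_{\sigma,p}=-\Lambda.\tag{2.31}$$
All other components are zero, including those of block $-\sigma$. Let $\mathcal D$ be the set of these $2m$ vectors. Their entries have $O(m+\log g)$ bits.

For $d(\sigma,l)$, block $-\sigma$ adds up its products, and the square root of the sum is amplified and passed to block $\sigma$. The first $l$ pairs of block $\sigma$ transmit this signal almost unchanged, and the next $m$ pairs fold it. The last pair almost blocks the feedback. The signal that enters the folding part is
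$$\xi(z)=a_{\sigma,l}-\Lambda.$$

**Lemma 2.2.** *Let $d=d(\sigma,l)$, $z\in\mathcal F_d$ and $0<\tau\le1$.*

*(i) If $x^Ts\le\tau/256$, then $\xi(z)\le g\sqrt\tau/4$.*

*(ii) If $x^Ts\le10^{-6}g^2m\tau$ and $\sum_{k=1}^p\pi_{-\sigma,k}\ge\tau/2$, then $\xi(z)\ge3g\sqrt\tau/4$.*

*Proof.* We first construct a point $z^*\in\mathcal F_d$ with $x^*s^*=0$. Set block $-\sigma$ and $x^*_{\sigma,p}$ to zero. For $k<p$, define $y_{\sigma,k}$ by (2.6) and put $a_{\sigma,k}=|y_{\sigma,k}|$. This gives $a_{\sigma,p-1}=r_m$, so that $s^*_{\sigma,p}=\Lambda-r_m>0$.

Let $\mu=\sqrt{x^Ts}$. Since $(x-x^*)(s-s^*)\le xs$, inequality (2.7) applied to $z-z^*$ gives
$$a_{\sigma,0}=2gx_{-\sigma,p}\le2\sqrt3\,g\mu.\tag{2.9}$$
By (2.5) and (2.6), $a_{\sigma,l}^2=(a_{\sigma,0}+\Lambda)^2+4\sum_{k\le l}\pi_{\sigma,k}$. Hence
$$a_{\sigma,0}\le\xi(z)\le a_{\sigma,0}+2\mu^2/\Lambda.\tag{2.10}$$
In case (i) these bounds give $\xi(z)\le g\sqrt{3\tau}/8+\tau/128\le g\sqrt\tau/4$.

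Consider case (ii). We apply $a_{\sigma,k}\le|y_{\sigma,k}|+2\sqrt{\pi_{\sigma,k}}$ along block $\sigma$, and use $|y_{\sigma,l+1}|\le\xi(z)+r_1$ and $\sum_jr_j\le g$. This gives
$$a_{\sigma,p-1}\le a_{\sigma,0}+g+2\sqrt{2m}\,\mu.$$
By the last equation of block $\sigma$, (2.9), and $\mu\le10^{-3}g\sqrt m$,
$$s_{\sigma,p}\ge\Lambda-g-12g\mu-3\sqrt m\,\mu\ge g^3m.$$
So the input of the other block is small:
$$a_{-\sigma,0}=2gx_{\sigma,p}\le\frac{2g\mu^2}{g^3m}\le\frac{\sqrt\tau}8.$$

Let $S=\sum_{k<p}\pi_{-\sigma,k}$ and $X=x_{-\sigma,p}+a_{-\sigma,0}$. Since $d$ vanishes on block $-\sigma$, (2.5) gives $a_{-\sigma,p-1}\ge2\sqrt S$. The last equation of that block then gives $X\ge\sqrt S+s_{-\sigma,p}/2$. Consequently
$$X^2\ge X\sqrt S+\tfrac12Xs_{-\sigma,p}\ge S+\tfrac12\pi_{-\sigma,p}\ge\tau/4.$$
Thus $x_{-\sigma,p}\ge3\sqrt\tau/8$, and (2.10) completes the proof. ∎

If all products in the folding part vanished, we would have $y_{\sigma,l+j}=f_j(\xi(z))$, where
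$$f_1(\xi)=\xi-r_1,\qquad f_j(\xi)=|f_{j-1}(\xi)|-r_j.$$
The next lemma controls the effect of nonzero products. The bound in part (ii) does not grow with the number of folds, which is why no logarithmic factor is lost later.

**Lemma 2.3.** *Let $1\le i\le m$ and $r=r_{i+1}$, and let $\xi\in[0,g]$ be an odd multiple of $r$.*

*(i) We have $|f_i(\xi)|=r$. If $\zeta\in[0,g]$ is an odd multiple of $r_i$, then $f_i(\zeta-r)$ and $f_i(\zeta+r)$ have opposite signs.*

*(ii) We have $\sum_{j=1}^i|f_j(\xi)|^{-1}\le3/r$.*

*(iii) If $z\in\mathcal F_{d(\sigma,l)}$ and $\xi(z)=\xi$, then*
$$|y_{\sigma,l+i}-f_i(\xi)|\le\sum_{j<i}\frac{2\pi_{\sigma,l+j}}{|f_j(\xi)|}.$$

*Proof.* Let $Z_j$ be the set of odd multiples of $r_j$ in $[0,g]$. By induction on $j$, the function $f_j$ vanishes at each $\zeta\in Z_j$ and is affine with slope $\pm1$ on $[\zeta-r_j,\zeta+r_j]$. This proves (i). It also shows that $|f_j(\xi)|$ is the distance from $\xi$ to $Z_j$.

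For $j\le i$ this distance is at least $r$. Let $0\le k<i$. The sets $Z_1,\dots,Z_{i-k}$ are disjoint and consist of multiples of $r_{i-k}$. So at most one of them is at distance less than $r_{i-k}/2=2^kr$ from $\xi$. Hence at most $k+1$ of the numbers $|f_1(\xi)|,\dots,|f_i(\xi)|$ are less than $2^kr$. In increasing order, these numbers are therefore at least $r,r,2r,4r,\dots$. This proves (ii).

For (iii), note that $y_{\sigma,l+1}=f_1(\xi)$, and that
$$y_{\sigma,l+j+1}=\sqrt{y_{\sigma,l+j}^2+4\pi_{\sigma,l+j}}-r_{j+1}\qquad(1\le j<m).$$
The claim follows by induction from
$$\Big|\sqrt{y^2+4\pi}-|f|\Big|\le|y-f|+\frac{2\pi}{|f|}.\qquad\blacksquare$$

## 3. The complexity of weighted path-following

Unless another matrix is specified, $M=M(g,m)$ in this section. Averages are taken uniformly over $\mathcal D$.

### 3.1. Reducing the gap by a constant factor

In our first theorem the curve may depend on all the data, and it need not follow any target.

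**Theorem 3.1.** *Let $g^2m4^{-m}\le\tau\le1$. Let $c,h\in\mathbb R^n_+$ satisfy $c\le h$, $e^Tc=\tau$ and $e^Th\le H\tau$, and assume that*
$$\Gamma:=g\sqrt{m/H}\ge1000.$$
*For $d\in\mathcal D$, let $N_d$ be the least number of steps of degree $D$ of a curve in $\mathcal F_d$ that starts at a point with $xs\ge c$, satisfies $xs\le h$ throughout, and ends at a point with $x^Ts\le\tau/256$. Then the average of $N_d$ is at least $\Gamma/(400D)$.*

*Proof.* Choose $\sigma$ so that the components of $c$ in block $-\sigma$ sum to at least $\tau/2$. We consider only the $m$ right-hand sides $d(\sigma,l)$. On each admissible curve we have $x^Ts\le H\tau\le10^{-6}g^2m\tau$. By Lemma 2.2, the signal $\xi(z)$ starts at or above the right end of the interval
$$I=\big[\,g\sqrt\tau/4,\ 3g\sqrt\tau/4\,\big],$$
and finishes at or below its left end.

Put $\rho=5\sqrt{H\tau/m}=5g\sqrt\tau/\Gamma$, and choose $i$ so that $r=r_{i+1}$ satisfies $\rho\le r<2\rho$. Since $\rho\le g/200$, we have $i\ge1$. Since $H\ge1$ and $\tau\ge g^2m4^{-m}$, we have $\rho\ge g2^{-m}$, so $i\le m$.

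Call $\zeta$ a *center* if it is an odd multiple of $r_i$ and $[\zeta-r,\zeta+r]\subset I$. Consecutive odd multiples of $r_i$ are $4r$ apart. So the number of centers is at least
$$\frac{g\sqrt\tau/2-2r}{4r}-1\ge\frac\Gamma{80}-\frac32\ge\frac\Gamma{100}.\tag{3.1}$$

For a center $\zeta$ and for $\xi=\zeta\pm r$, define
$$E_l(\xi)=\sum_{j<i}\frac{2h_{\sigma,l+j}}{|f_j(\xi)|}.$$
For fixed $j$, the average of $h_{\sigma,l+j}$ over $l=1,\dots,m$ is at most $H\tau/m\le r^2/25$. By Lemma 2.3(ii), the average of $E_l(\xi)$ is at most $6r/25$. Hence $E_l(\xi)\ge r$ holds for at most a fraction $6/25$ of the offsets.

Say that $\zeta$ is *good* for $l$ if $E_l(\zeta-r)<r$ and $E_l(\zeta+r)<r$. Each center is good for more than half of the offsets. If $G_l$ is the number of centers that are good for $l$, then (3.1) shows that the average of $G_l$ is at least $\Gamma/200$.

Now fix $l$ and an admissible curve for $d(\sigma,l)$ with $N$ steps. For each good center $\zeta$, consider the first parameter value at which $\xi(z)=\zeta+r$ and the first at which $\xi(z)=\zeta-r$. These pairs of values bound disjoint parameter intervals. By Lemma 2.3(i) and (iii), the linear function $y_{\sigma,l+i}$ has opposite nonzero signs at the two ends of each interval.

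The first zero of this function in such an interval is a root of the polynomial that represents it immediately to the left. That polynomial is nonzero and has degree at most $D$. Thus each step accounts for at most $D$ good centers, and $N\ge G_l/D$. Averaging over $l$, and allowing a factor $1/2$ for the choice of $\sigma$, we obtain the theorem. ∎

A starting point with $x^0s^0=c$ exists for every $d$. Taking $h=Kc$, we see that no adaptive choice of weights helps on these instances unless it raises some product by a large factor.

Alternatively, take $c=(\tau/n)e$ and $h=\tau e$, so that $H=n$ and $\Gamma\ge g/3$. For $g\ge3000$, a method that starts at this central point and never exceeds its initial gap needs on average at least $g/(1200D)$ steps. This applies to descent on the potential function
$$(n+\sqrt n)\log x^Ts-\sum_i\log x_is_i.$$
Indeed, the potential is at least $\sqrt n\log x^Ts+n\log n$, with equality at the starting point.

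### 3.2. Following a target curve

Multiplying $x$, $s$ and $d$ by a positive constant multiplies all products by its square. We may therefore normalize the initial total weight to one.

**Theorem 3.2.** *Let $g^2m4^{-m}\le\varepsilon\le1$. Let $\omega$ be a target curve of spread at most $\nu$, with $e^T\omega(1)=1$ and $e^T\omega(0)\le\varepsilon$. Assume that*
$$\Gamma:=g\sqrt{\frac m{\nu K}}\ge1000D.$$
*For $d\in\mathcal D$, let $N_d$ be the least number of steps of degree $D$ of a curve in $\mathcal F_d$ that follows $\omega$ with tolerance $K$. Then the average of $N_d$ is at least*
$$\frac{\Gamma}{1000D}\left\lfloor\frac{\log(1/\varepsilon)}{\log(256K)}\right\rfloor.\tag{3.2}$$

*Proof.* Let $J$ be the integer part in (3.2). For $0\le j\le J$ put $\tau_j=(256K)^{-j}\ge\varepsilon$, and let $t_j$ be the least $t$ with $e^T\omega(t)=\tau_j$. Then $t_0>t_1>\dots>t_J$, and $e^T\omega(t)\le\tau_j$ for $t\le t_j$. Define
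$$c^j=\omega(t_j),\qquad h^j=K\max_{t\le t_j}\omega(t).$$
These vectors do not depend on $d$, and (2.4) gives $e^Th^j\le\nu K\tau_j$.

Consider a curve that follows $\omega$, and let $\lambda_j$ be the last parameter value with $t(\lambda)=t_j$. Then $\lambda_0<\dots<\lambda_J$, and $t(\lambda)\le t_j$ for $\lambda\ge\lambda_j$. By (2.3), the part of the curve on $[\lambda_j,\lambda_{j+1}]$ starts with $xs\ge c^j$ and satisfies $xs\le h^j$. It ends with
$$x^Ts\le K\tau_{j+1}=\tau_j/256.$$

Theorem 3.1 applies to this part with $H=\nu K$. So the average number of breakpoints in the open interval $(\lambda_j,\lambda_{j+1})$ is at least
$$\frac\Gamma{400D}-1\ge\frac\Gamma{1000D}.$$
These intervals are disjoint. Summing over $0\le j<J$ gives (3.2). ∎

The set $\mathcal D$ is chosen before the target curve. So (3.2) also bounds the expected number of steps when the target is drawn at random, independently of $d$.

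**Corollary 3.3.** *Let $m$ be sufficiently large, $g=2^{\lfloor m/2\rfloor}$, and $K,D\le2^{m/8}$. Let $\omega$ be any target curve with $e^T\omega(1)=1$ and $e^T\omega(0)\le2^{-m/2}$. Then for some $d\in\mathcal D$, following $\omega$ with tolerance $K$ takes at least*
$$\frac g{3000D\sqrt K}=2^{\Omega(n)}$$
*steps of degree $D$.*

*Proof.* Apply Theorem 3.2 with $\nu=n\le6m$ and $\varepsilon=2^{-m/2}$. Then $\Gamma\ge g/(3\sqrt K)$. For large $m$ the hypotheses hold, and the integer part in (3.2) is positive. ∎

These instances have $O(n)$-bit entries and handicap at most $\kappa=g^2$, and $n=O(\log\kappa)$. If $K$ and $D$ are polynomial in $n$, the bound is $\sqrt\kappa/(\log\kappa)^{O(1)}$. It therefore matches the iteration bound of [11] up to a power of $\log\kappa$.

### 3.3. Optimality of the bound

The matching upper bound comes from joining points of the path by chords.

**Proposition 3.4.** *Let $M$ be any $P_*(\kappa)$-matrix, and let $q$ admit a positive feasible point. Let $w\ge0$, $\mu>0$, $0<\varepsilon<1$ and $K\ge2$. The affine target curve from $w+\mu e$ to $w+\varepsilon\mu e$ can be followed with tolerance $K$ by a polygonal curve with at most*
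$$\Big\lceil\max\big\{5,\ 2\sqrt{n(1+\kappa)/K}\big\}\log(1/\varepsilon)\Big\rceil$$
*segments.*

*Proof.* Let $1/\theta$ be the maximum in the statement, and let $0<t'<t\le(1+\theta)^2t'$. Take solutions $z,z'$ of (2.1) with weights $w+te$ and $w+t'e$. Put $[u;v]=z-z'$ and $\delta=\sqrt t-\sqrt{t'}\le\theta\sqrt{t'}$. The arithmetic-geometric mean inequality gives
$$u_iv_i\le\big(\sqrt{w_i+t}-\sqrt{w_i+t'}\big)^2\le\delta^2.$$
By (2.2) it follows that $-u_iv_i\le(1+4\kappa)n\delta^2$.

For $0\le\lambda\le1$, the vector of products at $\lambda z+(1-\lambda)z'$ is
$$w+(\lambda t+(1-\lambda)t')e-\lambda(1-\lambda)uv.$$
It is at least $w+t_\lambda e$, where $t_\lambda=(\lambda\sqrt t+(1-\lambda)\sqrt{t'})^2$. It is at most
$$w+t'\big((1+\theta)^2+(1+\kappa)n\theta^2\big)e\le w+t'(1.44+K/4)e\le K(w+t_\lambda e).$$
So the chord satisfies (2.3). Since $2\log(1+\theta)\ge\theta$, the stated number of chords suffices. ∎

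**Corollary 3.5.** *Fix $K\ge2$. Let $n=4m+2$, and assume that*
$$m\ge2\cdot10^6K,\qquad 1\le1+\kappa\le2^m/m,\qquad 2^{-m}\le\varepsilon\le1/(256K).$$
*Consider polygonal curves that follow, with tolerance $K$, a target curve whose total weight goes from $1$ to $\varepsilon$. The constants below depend only on $K$.*

*(i) There is a $P$-matrix of order $n$ and handicap at most $\kappa$ with the following property. For every affine or componentwise nonincreasing target curve, some $d\in\mathcal D$ requires $\Omega(\sqrt{n(1+\kappa)}\log(1/\varepsilon))$ segments.*

*(ii) For every $P_*(\kappa)$-matrix of order $n$ and every right-hand side that admits a positive feasible point, the classical central path requires $O(\sqrt{n(1+\kappa)}\log(1/\varepsilon))$ segments.*

*Proof.* For (i), apply Theorems 2.1 and 3.2 with $g=\lfloor\sqrt{1+\kappa}\rfloor$, $\nu=2$ and $D=1$. For (ii), apply Proposition 3.4 with $w=0$ and $\mu=1/n$. ∎

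If $E$ is a positive diagonal matrix, the classical central path of $EM$ is the path of $M$ with weights proportional to $E^{-1}e$. Comparing the two parts of the corollary shows that no row scaling lowers the value of $1+\kappa$ for our matrices by more than a constant factor. Thus the lower bound also holds in terms of the optimized handicap of [7].

Finally, we show that no such lower bound can hold for all weights and a single right-hand side.

**Proposition 3.6.** *Let $M$ be any $P$-matrix and let $q\ne0$. There is a vector $c\ge0$, $c\neq0$, such that the solutions of (2.1) with $w=tc$, $t\ge0$, can be chosen along one ray.*

*Proof.* Let $z$ and $\bar z$ solve the LCP for $q$ and $-q$, respectively. For $\lambda\ge0$ the point $(1+\lambda)z+\lambda\bar z$ is feasible for $q$. Its vector of products is $\lambda(1+\lambda)c$, where
$$c=x\bar s+\bar xs=(x+\bar x)(s+\bar s).$$
We have $s+\bar s=M(x+\bar x)$. If $c=0$, the $P$-property gives $z+\bar z=0$. Then $z=0$ and $q=0$, a contradiction. ∎

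This path is followed exactly by one segment, but its weights are defined through the solution itself.

## 4. Conclusions

We determined the worst-case number of line segments needed to follow a weighted path of a sufficient linear complementarity problem. The result concerns feasible trajectories that stay within a constant factor of an affine or decreasing curve of weights chosen independently of the right-hand side. In the range of Corollary 3.5, this number is of exact order $\sqrt{n(1+\kappa)}\log(1/\varepsilon)$, and the classical central path is already optimal up to a constant. For bounded handicap this is the order of the iteration bounds in [10, 16]. For large handicap it shows that the exponent $1/2$ in [11] cannot be lowered within this class of methods.

These are bounds on trajectories. They do not show that sufficient problems are computationally hard, and they do not cover infeasible methods or steps that pass outside the neighborhood. Proposition 3.4 does not supply an algorithm for finding its chords. By Corollary 3.3 and Theorem 3.1, a polynomial feasible method of this type would have to adapt its weights to the right-hand side, and from some starting points it would have to raise the gap by an exponentially large factor.

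## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2(1):140–178, 2018.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. arXiv:2206.08810, 2022.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26(2):193–205, 2001.

[4] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem.* Academic Press, Boston, 1992.

[5] E. de Klerk and M. E.-Nagy. On the complexity of computing the handicap of a sufficient matrix. *Math. Program.*, 129:383–402, 2011.

[6] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.*, 113:1–14, 2008.

[7] M. E.-Nagy and L. A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.

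[8] B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial. Primal-dual target-following algorithms for linear programming. *Ann. Oper. Res.*, 62:197–231, 1996.

[9] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pages 159–175. Academic Press, New York, 1972.

[10] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems.* Lecture Notes in Comput. Sci. 538, Springer, 1991.

[11] H. Ma, L. A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

[12] K. G. Murty. Computational complexity of complementary pivot methods. *Math. Programming Stud.*, 7:61–73, 1978.

[13] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Technical report, Lehigh University, 2014.

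[14] Yu. E. Nesterov and M. J. Todd. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Found. Comput. Math.*, 2:333–361, 2002.

[15] F. A. Potra. Weighted complementarity problems—a new paradigm for computing equilibria. *SIAM J. Optim.*, 22(4):1634–1654, 2012.

[16] F. A. Potra. Sufficient weighted complementarity problems. *Comput. Optim. Appl.*, 64:467–488, 2016.

[17] M. Telgarsky. Benefits of depth in neural networks. In *Proceedings of the 29th Conference on Learning Theory*, pages 1517–1539, 2016.

[18] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62:233–252, 1996.

[19] H. Väliaho. $P_*$-matrices are just sufficient. *Linear Algebra Appl.*, 239:103–108, 1996.
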